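# Blind Multiple-Node Interdiction under Uniform Shortest-Path Routing – Linear, Quadratic and Cubic Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A blind attacker disrupts a network of unknown topology and observes only a noisy count of the flows it stops. Amuru, Buehrer and van der Schaar proved a logarithmic regret bound for this problem whose coefficient grows as $n^k$ when $k$ coordinated attackers each choose among $n$ nodes. We show that the exponent of $n$ need not grow with $k$. We assume an undirected network, stationary traffic, uniformly chosen shortest paths, a known lower bound on the reward gap, and freedom to leave part of the budget unused. We obtain logarithmic regret against the exactly optimal fixed attack, with a coefficient that is polynomial in $k$ and the inverse gap and at most cubic in $n$. The dependence on $n$ is quadratic if any seven nodes can be attacked together. It is linear if shortest paths are unique and any $k\ge2$ nodes can be attacked. For fixed $k$ and a gap of order $1/k$, each of the three exponents is optimal in its setting, the cubic one when $k\geq3$. The guarantees concern the number of attacks, not computation time.

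**Keywords**—Interdiction, blind learning, combinatorial bandits, group betweenness, shortest paths, regret.

## I. Introduction

The vulnerability of a network is often determined by a group of nodes. Two central nodes may carry the same flows, while two less central nodes may together carry all of them. An attacker that does not know the topology must discover these interactions by experiment. This paper asks how many experiments are needed.

Amuru, Buehrer and van der Schaar [1] formulated blind interdiction as a bandit problem. For single-node attacks on $n$ nodes, their Theorem 1 gives regret $O(n\Delta_{\max}\Delta_{\min}^{-2}\log T)$ over $T$ epochs. Here $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest reward gaps, and the algorithm is tuned to $\Delta_{\min}$. For $k$ coordinated attackers with territories $V_1,\dots,V_k$, their theorem holds with $\prod_i|V_i|$ in place of $n$ [1, eq. (15)]. Standard algorithms such as UCB [2] have the same dependence on the number of joint attacks.

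This dependence is unavoidable for general rewards. Simchowitz, Jamieson and Recht [3] showed that finding the $k$ nodes most likely to meet an arbitrary random set can require examining essentially all $\binom nk$ choices. They asked whether low-order statistics can avoid this in favorable cases. Related lower bounds hold for submodular bandits [4]. Regret polynomial in $n$ and $k$ is known for coverage rewards [5] and for all monotone submodular rewards [6], but only against a $1-1/e$ fraction of the optimum. Coverage functions with small support can be reconstructed from exact queries of unrestricted size [7]. Our queries are noisy and limited by the budget, and a network can have exponentially many shortest paths.

We use the fact that flows follow shortest paths, with ties broken uniformly as in the definition of betweenness. The reward is then a traffic-weighted group betweenness. When distances are known, group betweenness can be computed from pairwise quantities [8], although maximizing it is NP-hard [9]. A blind attacker has a further difficulty: the feedback need not reveal the order in which a flow visits its nodes.

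For undirected networks with stationary traffic and such routing, our contributions are as follows.

1) We show that the reward of any attack is stably determined by the rewards of its subsets of at most seven nodes, even though the order is unknown.
2) For any family of attacks closed under subsets, we replace the number of joint attacks in the bound of [1] by $\mathrm{poly}(k)$ times the number of feasible sets of at most *three* nodes.
3) At the price of a higher power of the inverse gap, we reduce the dependence on $n$ to $n^2$ when any seven nodes can be attacked. We reduce it to $n$ for unique shortest paths and a budget of any $k\ge2$ nodes.
4) We prove that these three exponents of $n$ are optimal, already for unit edge lengths.

The first result is analogous to a theorem of Daskalakis and Pan [10], who localize the distance between two tree-structured distributions to sets of six variables. Their theorem does not apply here, because a route has a Markov property only at nodes that it visits. Our algorithm acts optimistically and counts how often it can be surprised, as in eluder-dimension analyses [11].

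Section II gives the model, and Section III the structural lemmas. Section IV presents the algorithm and its regret. Section V proves the lower bounds, and Section VI concludes. The longer proofs are in the Appendices.

## II. System Model and Problem Formulation

### A. Victim Network Model

The network is a connected undirected graph with positive edge lengths on a known set $V$ of $n\ge2$ nodes. The edges and their lengths are unknown. Let $d$ be the distance, and define
$$I(u,v)=\{z\notin\{u,v\}: d(u,z)+d(z,v)=d(u,v)\},\qquad \beta(u,z,v)=\mathbf 1\{z\in I(u,v)\}.$$
A set of nodes is *collinear* if it embeds isometrically in the real line. We write $B+v$ for $B\cup\{v\}$.

### B. Flow Model

The flows are either fixed or drawn independently at each epoch from a fixed law. At each epoch, each flow follows a uniformly random shortest path between its endpoints. Let $\lambda(s,s')$ be the expected share of flows that go from $s$ to $s'\ne s$.

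A *model* $P$ is a network together with a distribution $\lambda$. Its random *route* $Z$ is the node set of a uniform shortest path between endpoints drawn from $\lambda$. Every route is collinear. Define
$$f_P(A)=P(Z\cap A\ne\emptyset),\qquad h_P(B)=P(B\subseteq Z).$$
Thus $f_P(A)$ is the expected fraction of flows stopped by attacking $A$. We drop the subscript when the model is clear. For nonempty $B$, inclusion–exclusion gives
$$h(B)=\sum_{\emptyset\ne B'\subseteq B}(-1)^{|B'|-1}f(B').\tag{1}$$
We use the indicators $1_B=\mathbf 1\{B\subseteq Z\}$, $\mathrm{av}(B)=\mathbf 1\{Z\cap B=\emptyset\}$ and $\mathrm{hit}(B)=1-\mathrm{av}(B)$.

### C. Attack Model

The feasible attacks form a known family $\mathcal A$ of node sets that is closed under taking subsets. Let $k\ge1$ be the largest size of a feasible set, and let $N_3\le n^3$ be the number of nonempty feasible sets of at most three nodes. This covers cardinality budgets, cost budgets, and coordinated attackers who each attack at most one node of their territory.

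At epoch $t$ the attacker chooses $A_t\in\mathcal A$. It observes $Y_t\in[0,2]$, whose conditional mean given $A_t$ and the past is $f(A_t)$. With $f^*=\max_{A\in\mathcal A}f(A)$, the regret is
$$R(T)=Tf^*-\mathbf E\sum_{t=1}^Tf(A_t).$$
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $f^*-f(A)$. If there are none, the regret is zero.

**Remark 1.** *The noise of [1] is covered. There, if $x$ of the $F$ flows are stopped, the attacker sees $y=x+e$ clipped to $[0,F]$, where $e$ is uniform on $\{\lfloor -F/2\rfloor,\dots,\lfloor F/2\rfloor\}$. Exactly $x$ of these $F+1$ values give $y>F/2$. Hence $Y=\frac{F+1}{F}\mathbf 1\{y>F/2\}$ lies in $[0,2]$ and has mean $x/F$.*

## III. Multiple-Node Attack – Structure of the Rewards

### A. Independence along a route

For distinct nodes $q,c\notin D$, define the weighted conditional covariance
$$\gamma(D;q,c)=h(D+q+c)-\frac{h(D+q)\,h(D+c)}{h(D)},$$
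where the fraction is zero if $h(D)=0$. On the convex region $0\le x,y\le z$, the partial derivatives of $xy/z$ have absolute value at most one. So, between two models, the fraction changes by at most the sum of the changes in its three arguments. In particular,
$$|\gamma_P-\gamma_Q|\le4\delta\quad\text{if the four values of }h\text{ agree within }\delta.\tag{2}$$

Part (ii) of the next lemma is a variant of Menger's four-point criterion [12].

**Lemma 1.** *(i) Let $u,v\in D$ be distinct and $h(D)>0$. Given $D\subseteq Z$, the sets $Z\cap I(u,v)$ and $Z\setminus I(u,v)$ are independent. Hence $\gamma(D;q,c)=0$ if exactly one of $q,c$ lies in $I(u,v)$.*

*(ii) A set $S\ni p$ is collinear if and only if all its triples containing $p$ are collinear and all distinct $a,b,c\in S\setminus\{p\}$ satisfy*
$$\beta(a,p,b)+\beta(b,p,c)+\beta(a,p,c)\equiv0\pmod 2.\tag{3}$$

*Proof:* (i) Fix the endpoints of the flow. If some shortest path between them visits $u$ and $v$, then all such paths visit the two in the same order. They are exactly the concatenations of shortest paths for the three legs. The middle leg is therefore uniform and independent of the endpoints and the other legs. Its interior is $Z\cap I(u,v)$. Requiring the rest of $D$ to lie in $Z$ conditions the two parts separately, which preserves independence.

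(ii) On a line, $p$ separates either zero or two of the three pairs, so the conditions are necessary. Conversely, fix $a_0\in S\setminus\{p\}$ and give each $a\ne p$ the sign $(-1)^{\beta(a_0,p,a)}$. By (3), two nodes $a,b$ have opposite signs exactly when $d(a,b)=d(p,a)+d(p,b)$. For equal signs, collinearity of $\{p,a,b\}$ gives $d(a,b)=|d(p,a)-d(p,b)|$. Signed distance from $p$ is thus an isometric embedding. ∎

### B. Small attacks determine large attacks

The covariance between visiting a node and avoiding a large set is controlled by covariances that involve few nodes.

**Lemma 2.** *Let $D$, $\{q\}$ and $C$ be disjoint, with $|D|\ge2$ and $h(D)>0$, and put $\theta=h(D+q)/h(D)$. Suppose that $|\gamma(D;q,c)|\le\delta$ for all $c\in C$, and that $|\gamma(D+c';q,c)|\le\delta$ for all distinct $c,c'\in C$. Then*
$$\big|\mathbf E[1_D(1_q-\theta)\,\mathrm{av}(C)]\big|\le|C|^2\delta .$$

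*Proof:* See Appendix I.

This lets us compare two models whose graphs are unrelated.

**Lemma 3.** *Let $p\notin C$ and $w=|C|+1$. Suppose that models $P,Q$ satisfy $|h_P(B)-h_Q(B)|\le\delta$ whenever $p\in B\subseteq C+p$ and $|B|\le7$. Then*
$$\big|\mathbf E_P[1_p\,\mathrm{av}(C)]-\mathbf E_Q[1_p\,\mathrm{av}(C)]\big|\le2w^7\delta .$$

*Proof:* See Appendix II.

We use the lemma in the following form. Let $L,S\subseteq X$ with $|X|\le w$. Suppose that $h_P$ and $h_Q$ agree within $\delta$ on all subsets of $X$ that meet $L$ and have at most seven nodes. Then
$$\big|\mathbf E_P[\mathrm{hit}(L)\,\mathrm{av}(S)]-\mathbf E_Q[\mathrm{hit}(L)\,\mathrm{av}(S)]\big|\le2|L|w^7\delta.\tag{4}$$
Indeed, for $L=\{p_1,p_2,\dots\}$, the indicator equals $\sum_{i:\,p_i\notin S}1_{p_i}\mathrm{av}(S\cup\{p_1,\dots,p_{i-1}\})$.

### C. Counting wrong predictions

There can be order $n^7$ sets of seven nodes, but few of them need to be examined. A wrong prediction either involves a new set of at most three nodes or reveals a new linear equation modulo 2 in the values of $\beta$.

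**Lemma 4.** *Let $\eta>0$, let $P,Q_1,\dots,Q_r$ be models, and put $e_j(B)=|h_{Q_j}(B)-h_P(B)|$. Let $B_1,\dots,B_r$ be sets of at most seven nodes, all containing $p$. Suppose that $e_j(B_j)>241\eta$ for all $j$, and that $e_j(B)\le\eta$ whenever $p\in B\subseteq B_i$ and $i<j$. Then $r\le4\nu$, where $\nu$ counts the sets of at most three nodes that contain $p$ and lie in some $B_i$.*

*Proof:* Set $K_1=K_2=K_3=1$ and $K_s=3K_{s-1}+4$ for $s\ge4$, so that $K_7=241$. For each $j$, choose an inclusion-minimal $B$ with $p\in B\subseteq B_j$ and $e_j(B)>K_{|B|}\eta$. If $|B|\le3$, then $B$ lies in no earlier $B_i$. This happens for at most $\nu$ indices.

For every other $j$, we find a homogeneous linear equation modulo 2 that $Q_j$ violates and all later models satisfy.

*Case 1: $B$ is not collinear in $Q_j$.* Then $h_{Q_j}(B)=0$, so $h_P(B')>\eta$ for every $B'\subseteq B$. A noncollinear triple $B'\ni p$ would have $e_j(B')>\eta$, contradicting minimality. By Lemma 1(ii), $Q_j$ therefore violates (3) for some $B'=\{p,a,b,c\}\subseteq B$. Every later model has $h(B')>0$. So $B'$ is collinear in that model, and (3) holds there.

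*Case 2: $B$ is collinear in $Q_j$.* One side of $p$ contains at least two nodes of $B$. Let $c$ be the nearest node on that side and $u$ the second nearest. Choose $q\in B\setminus\{p,c,u\}$ and put $D=B\setminus\{q,c\}$. Then $Q_j$ violates
$$\beta(p,c,u)+\beta(p,q,u)\equiv0\pmod 2,\tag{5}$$
and $\gamma_{Q_j}(D;q,c)=0$ by Lemma 1(i). By minimality of $B$,
$$|\gamma_P(D;q,c)|>(K_{|B|}-3K_{|B|-1})\eta=4\eta.$$
By (2), every later model has $\gamma(D;q,c)\ne0$. It therefore satisfies (5), by Lemma 1(i).

Each equation is violated by a model that satisfies all earlier equations, so the equations are linearly independent. Their variables belong to triples counted by $\nu$. Each triple has three variables, one for each choice of middle node. Hence there are at most $3\nu$ equations. ∎

## IV. Multiple-Node Attack – Blind Strategies and Performance Analysis

### A. Optimistic slotted explore-exploit algorithm

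As in [1], the attacker alternates between exploration and exploitation. During exploration it chooses the most favorable model that agrees with its measurements. It then tests that model on small sets related to the model's best attack.

Given a precision $\eta$ and a failure probability $\rho$, put $M=\lceil2^{17}\eta^{-2}\ln(256n^7/\rho)\rceil$. To *measure* a set $B$, the attacker attacks each nonempty subset of $B$ for $M$ epochs and substitutes the averages into (1). Call the result $\hat h(B)$. A model $Q$ is *plausible* if $|h_Q(B)-\hat h(B)|\le\eta/2$ for every $B$ measured in the current slot.

The algorithm has an accuracy parameter $\varepsilon\in(0,1]$ and three versions.

- Version (a) uses $\eta=\varepsilon/(1000k^8)$.
- Version (b) maintains a set $L$ of landmark nodes. It uses $\ell=\lceil8k/\varepsilon\rceil$, $w=k+\ell$ and $\eta=\varepsilon/(12000k\ell w^7)$.
- Version (c) first selects a set $U$ of representative nodes, as specified in Appendix III-C, and then applies version (a) to attacks within $U$.

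**Algorithm 1: Optimistic Slotted Explore-Exploit**

> Slot $j=0,1,\dots$ lasts $T_j=n^{2^j}$ epochs. In each slot, run Explore afresh with $\rho=1/T_j$, and use the returned attack until the slot ends. An unfinished exploration is abandoned at the end of its slot.
>
> **Explore.** In version (b), begin by setting $L=\emptyset$ and measuring all single nodes.
>
> 1. Choose a plausible $Q$ and an $A\in\mathcal A$ that jointly maximize $f_Q(A)$. If no model is plausible, return $\emptyset$. In version (a), set $L=A$.
> 2. Let $\mathcal B$ consist of the subsets of $A\cup L$ that meet $L$ and have at most seven nodes. Measure those not yet measured.
> 3. If $|h_Q(B)-\hat h(B)|>242\eta$ for some $B\in\mathcal B$, go to step 1.
> 4. In version (b), if $\mathbf E_Q[1_a\mathrm{av}(L)]>\varepsilon/(4k)$ for some $a\in A$, add one such $a$ to $L$ and go to step 1.
> 5. Return $A$.

There are finitely many systems of shortest paths on $V$, and for each of them $f_Q$ and $h_Q$ are linear in $\lambda$. Step 1 therefore amounts to finitely many linear programs.

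### B. Regret bound

**Theorem 1.** *In the model of Section II, for every $\varepsilon\in(0,1]$ and $T\ge1$, Algorithm 1 satisfies*
$$R(T)\le C_0\,\Delta_{\max}\,N\log(nT)+\varepsilon T\,\mathbf 1\{\varepsilon>\Delta_{\min}\},\tag{6}$$
*where $C_0$ is an absolute constant and $N$ depends on the version as follows.*

*(a) For every family $\mathcal A$ closed under subsets, $N=k^{23}N_3/\varepsilon^2$.*

*(b) If every set of at most seven nodes is feasible, $N=n^2(k/\varepsilon)^{26}$.*

*(c) If $\mathcal A$ consists of all sets of at most $k$ nodes, $k\ge2$, and shortest paths are unique, $N=n(k/\varepsilon)^5+(k/\varepsilon)^{32}$.*

*Proof:* See Appendix III.

**Remark 2.** *As in [1], logarithmic regret uses a known lower bound on the gap. With $\varepsilon=\Delta_{\min}$, part (a) gives*
$$R(T)=O\big(k^{23}\,n^{\min\{k,3\}}\,\Delta_{\max}\Delta_{\min}^{-2}\log(nT)\big).$$
*For $k=1$ and $T\ge n$, this is the order in Theorem 1 of [1]. For $k\ge4$, it replaces $n^k$ by $k^{23}n^3$ with the same dependence on the gaps. None of the three bounds depends on the number of flows or shortest paths. The powers of $k$, and of $\varepsilon$ in (b) and (c), have not been optimized, so the improvement is asymptotic.*

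## V. Learning Rates in Blind Scenarios

In this section all edges have unit length, there is one random flow per epoch, and the attacker observes without error whether it was stopped. The noisy feedback of [1] can be simulated from this observation, so the bounds also hold for that feedback. A strategy is *consistent* on a class of models if $R(T)=o(T^\alpha)$ on every member, for every $\alpha>0$.

**Theorem 2.** *In each setting below there is a finite class of models, all with $\Delta_{\min}\ge\Delta$, such that every strategy consistent on the class has $\liminf_{T\to\infty} R(T)/\ln T\ge\kappa$ on one of its members.*

*(a) There are $k\ge3$ attackers, each attacking at most one node of its territory. The territories are disjoint and have $m+1\ge4$ nodes each, and at least 15 nodes lie outside them. Here $\Delta=1/32$ and $\kappa=m^3/8$.*

*(b) Any $k\ge2$ nodes can be attacked, and $n\ge20k$. Here $\Delta=1/(3k+5)$ and $\kappa=\Omega(n^2/k^2)$.*

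*(c) Any $k\ge1$ nodes can be attacked, $n\ge2k+5$, and all networks in the class are trees. Here $\Delta=1/(k+2)$ and $\kappa=(n-2k-4)/(8k)$.*

*Proof:* We use the change of measure of Lai and Robbins [15]. Parts (a) and (b) realize with shortest paths the idea, from [3], of hiding one dependent set among many identical-looking sets.

We construct a model $P_0$ and $H$ alternatives $P_a$, all with gap at least $\Delta$. Each alternative has a family $\mathcal A_a$ of attacks with the following properties.

- Outside $\mathcal A_a$, we have $f_a=f_0$.
- On $\mathcal A_a$, we have $|f_a-f_0|\le g\Delta$ and $\Delta\le f_a\le1-\Delta$.
- $\mathcal A_a$ contains every optimal attack of $P_a$ and no optimal attack of $P_0$.
- Each attack belongs to at most $b$ of the families.

These properties give the theorem with
$$\kappa=H/(2g^2b).\tag{7}$$
To see this, let $n_a$ count the epochs up to $T$ with $A_t\in\mathcal A_a$. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule, the divergence between the histories under $P_0$ and $P_a$ is at most $2g^2\Delta\,\mathbf E_0n_a$. The Bretagnolle–Huber inequality [16, Thm. 14.2] then gives
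$$P_0(n_a>T/2)+P_a(n_a\le T/2)\ge\tfrac12\exp(-2g^2\Delta\,\mathbf E_0n_a).$$
By consistency and Markov's inequality, the left side is $o(T^{\alpha-1})$ for every $\alpha>0$. Hence $\mathbf E_0n_a\ge(1-o(1))\ln T/(2g^2\Delta)$. The regret under $P_0$ is at least $(\Delta/b)\sum_a\mathbf E_0n_a$, which proves (7).

Below, flow probabilities and rewards are given in units of $\Delta$. Separate components, including unused nodes, are finally joined by edges that create no new cycle. This changes no route.

*(a)* For $i=1,2,3$, take a set $U_i$ of $m$ nodes in territory $i$. Let $z$ be the remaining node of territory 3. In every model, a flow of weight 5 uses an edge from $z$ to an outside node. Any weight left unassigned below uses an edge between two further outside nodes. A *link* is a two-edge path through a fresh outside node.

In $P_0$, each $U_i$ forms a path with a head and a tail, and the heads are linked pairwise. There is a flow of weight 2 between each pair of tails. There is also a flow of weight 4 from the head to the tail of each path.

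For $a=(a_1,a_2,a_3)\in U_1\times U_2\times U_3$, form the three paths on the sets $U_i\setminus\{a_i\}$ and link their heads pairwise. Link each $a_i$ to the heads of the two other paths, and give it an outside leaf. Add the edges $a_1a_2$ and $a_2a_3$. The model $P_a$ has flows of weight 2

- between each pair of tails,
- from each $a_i$ to the tails of the two other paths,
- from each $a_i$ to its leaf, and
- from $a_1$ to $a_3$.

Each link is the unique shortest path between its ends, and so is $a_1a_2a_3$. At most 15 outside nodes are used.

In all these models, each node of $U_i$ carries weight 8, and two nodes from different $U_i$ share weight 2. The only route that meets all three sets is $a_1a_2a_3$ in $P_a$. By inclusion–exclusion, the reward changes only on the family $\mathcal A_a$ of attacks containing $a_1,a_2,a_3$, where it rises from 18 to 20. The optimum under $P_0$ uses $z$ and equals $8+8-2+5=19$. All rewards are integers. Apply (7) with $H=m^3$, $g=2$ and $b=1$.

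*(b)* A *stage* has two layers, $\{x_1,\dots,x_4\}$ and $\{o,y_1,\dots,y_4\}$, and the eight edges $x_io$ and $x_iy_i$. Call $o$ its hub. Place $m=\lfloor(n-2k+2)/9\rfloor\ge n/12$ stages in a row, oriented so that the first and last layers contain hubs. Join the facing layers of consecutive stages completely.

Traffic of total weight 8 goes from the first layer to the last. Each endpoint is the hub with probability $1/2$ and each $y_i$ with probability $1/8$. In addition, $k-1$ separate edges carry flows of weight 3 each.

In $P_0$ the two endpoints are independent. The route then uses an independent uniform edge of each stage, so its law does not depend on the order of the stages. A hub carries weight 4, and every other stage node carries weight 1 or 2. Consequently, $r\ge1$ stage nodes stop weight at most $4+2(r-1)$, and an attack with exactly $r$ stage nodes has reward at most $3k+2-r$. The optimum is $3k+1$ and requires $r=1$. Rewards with $r\le1$ are integers, so the gap is at least one unit.

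For each pair $a$ of stages, let $P_a$ place these two stages at the ends. Couple the endpoints, keeping their marginals, so that exactly one is a hub. Rewards change only on the family $\mathcal A_a$ of attacks that meet both stages. The two hubs and $k-2$ of the separate edges give reward $3k+2$. Any other pair of stage nodes stops weight at most 6, and gives reward at most $3k$. Three or more stage nodes give reward at most $3k-1$. All remaining rewards are integers, so the gap is again at least one unit. Apply (7) with $H=\binom m2$, $g=8$ and $b=\binom k2$.

*(c)* In $P_0$, each of $k+2$ disjoint edges carries a flow of weight 1. For each other node $a$, let $P_a$ delete two of these edges and join their four endpoints to $a$. Rewards change only on attacks containing $a$. The optimum rises from $k$, which excludes $a$, to $k+1$, which requires $a$. All rewards are integers. Apply (7) with $H=n-2k-4$, $g=2$ and $b=k$. ∎

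**Remark 3.** *Fix $k$ and take $\varepsilon=\Delta$. Theorems 1 and 2 then determine the order of the worst-case coefficient of $\log T$. It is $\Theta(n^3)$ for $k\ge3$ territories as in (a) with $n=k(m+1)+15$. It is $\Theta(n^2)$ for a cardinality budget $k\ge7$. It is $\Theta(n)$ for a cardinality budget when shortest paths are unique.*

## VI. Conclusions

Under uniform shortest-path routing in an undirected network, a blind attacker can learn an optimal joint attack without trying all joint attacks. The learning rate is at most cubic in the number of nodes, for every budget. Whether it is cubic, quadratic or linear depends on which nodes can be attacked together and on whether shortest paths are unique. For cardinality budgets $3\le k\le6$ with tied paths, our results place the exponent between two and three. The optimal powers of $k$ and of the gap also remain open.

## Appendix I: Proof of Lemma 2

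Write $\Gamma(X)=\mathbf E[1_D(1_q-\theta)X]$. Then $\Gamma(1)=0$ and $\Gamma(1_c)=\gamma(D;q,c)$. If $h(D+c')>0$, expanding the definitions gives
$$\Gamma(1_c1_{c'})=\gamma(D+c';q,c)+\frac{h(D+c+c')}{h(D+c')}\,\gamma(D;q,c').$$
Otherwise the left side is zero. Thus $|\Gamma(1_B)|\le|B|\delta$ for $B\subseteq C$ with $|B|\le2$. Since $|C|+2\binom{|C|}2=|C|^2$, it suffices to prove
$$|\Gamma(\mathrm{av}(C))|\le\sum_{B\subseteq C,\ 1\le|B|\le2}|\Gamma(1_B)|.\tag{8}$$

Choose distinct $p,x\in D$ with $d(q,p)\ge d(q,x)$. Define $\tau(v)=-d(p,v)$ if $p\in I(v,x)$, and $\tau(v)=d(p,v)$ otherwise. On every route containing $D$, the function $\tau$ is the signed position along the route. Also $\tau(q)>0$.

Partition $C$ into $C_1,C_2,C_3$ according to whether $\tau<0$, $0<\tau<\tau(q)$ or $\tau\ge\tau(q)$. Then
$$\begin{aligned}\mathrm{av}(C)=1&-\mathrm{hit}(C_1)-\mathrm{hit}(C_2)+\mathrm{hit}(C_1)\,\mathrm{hit}(C_2)\\&-\mathrm{hit}(C_3)+\mathrm{hit}(C_1\cup C_2)\,\mathrm{hit}(C_3).\end{aligned}\tag{9}$$
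On the event $D\subseteq Z$, we expand each nonconstant term as a sum of products $1_B\chi_B$, where $|B|\in\{1,2\}$ and $\chi_B$ is an indicator. Put $I_B=I(p,c)$ if $B=\{c\}$, and $I_B=I(c,c')$ if $B=\{c,c'\}$.

In the first line of (9), expand each factor according to its visited node nearest to $p$. Then $\chi_B$ says that no node of $C$ is visited inside $I_B$. Given $D\cup B\subseteq Z$, the indicator $\chi_B$ depends only on $Z\cap I_B$. The indicator $1_q$ depends only on $Z\setminus I_B$, because $\tau(q)$ exceeds the positions of both ends.

In the second line, expand $\mathrm{hit}(C_3)$ according to its visited node of largest position, and $\mathrm{hit}(C_1\cup C_2)$ according to its visited node of smallest position. Given $D\cup B\subseteq Z$, the indicator $\chi_B$ now depends only on $Z\setminus I_B$. If $q$ is visited, it lies strictly between the two ends, since $\tau$ is injective on $Z$. So $1_q$ depends only on $Z\cap I_B$.

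In both cases, Lemma 1(i) makes $\chi_B$ and $1_q$ conditionally independent. Hence
$$\Gamma(1_B\chi_B)=\Gamma(1_B)\,\mathbf E[\chi_B\mid D\cup B\subseteq Z],$$
and the term vanishes if the conditioning event has probability zero. Each $B$ occurs at most once in the expansion, which proves (8). ∎

## Appendix II: Proof of Lemma 3

The case $w=1$ is immediate, so let $w\ge2$. Intervals and collinearity refer to $Q$ in this proof. We write $1_p\mathrm{av}(C)$ as a cubic polynomial in the node indicators, plus terms whose mean under $P$ is small.

### A. An identity

A *span* is either a single node of $C$ or a pair $\{u,v\}\subseteq C$ with $p\in I(u,v)$. There are at most $w^2/2$ spans. Write $u\preceq u'$ if $u=u'$ or $u\in I(p,u')$. For spans of equal size, write $\sigma\preceq\sigma'$ if their nodes can be matched in this way. Define
$$C_\sigma=C\cap\bigcup_{u\in\sigma}I(p,u),\qquad J_\sigma=1_{\sigma+p}\,\mathrm{av}(C_\sigma).$$
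If $\sigma\preceq\sigma'$, adding distances shows that $(\sigma\cup\sigma')+p$ is collinear. On each side of $p$, the node of $\sigma'$ is at least as far from $p$ as the node of $\sigma$. In particular, $C_\sigma$ is disjoint from $(\sigma\cup\sigma')+p$.

Suppose that $p\in Z$ and that $Z\cap(C+p)$ is collinear. Then $J_\sigma=1$ exactly when each node of $\sigma$ is the nearest node of $Z\cap C$ on its side of $p$. There are zero, one or two occupied sides, so
$$1_p\mathrm{av}(C)=1_p+\sum_\sigma(-1)^{|\sigma|}J_\sigma,\qquad 1_{\sigma'+p}=\sum_{\sigma\preceq\sigma'}J_\sigma1_{\sigma'}.\tag{10}$$
Both identities also hold when $p\notin Z$.

Next we define weights in $[0,1]$. If $h_Q(\sigma+p)>0$, put $\theta_{\sigma\sigma'}=Q(\sigma'\subseteq Z\mid\sigma+p\subseteq Z)$. Let $t_\sigma$ be the probability, under the same conditioning, that each node of $\sigma$ is the farthest node of $Z\cap C$ on its side of $p$. If $h_Q(\sigma+p)=0$, put $t_\sigma=1$ and $\theta_{\sigma\sigma'}=\mathbf 1\{\sigma'=\sigma\}$. For every $\sigma$,
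$$\sum_{\sigma'\succeq\sigma}t_{\sigma'}\theta_{\sigma\sigma'}=1.\tag{11}$$
This is clear if $h_Q(\sigma+p)=0$. Otherwise, condition $Q$ on $\sigma+p\subseteq Z$. Exactly one span $\sigma'\succeq\sigma$ consists of farthest visited nodes. Given that $\sigma'+p$ is visited, this property depends only on the route outside the interval between the extreme nodes of $\sigma'+p$. The nodes of $\sigma\setminus\sigma'$ lie inside that interval. By Lemma 1(i), the probability that $\sigma'$ is the farthest span is therefore $\theta_{\sigma\sigma'}t_{\sigma'}$. This proves (11).

Put
$$\Phi=1_p+\sum_\sigma(-1)^{|\sigma|}t_\sigma1_{\sigma+p},\qquad \Lambda_{\sigma\sigma'}=J_\sigma(1_{\sigma'}-\theta_{\sigma\sigma'}).$$
Equations (10) and (11) give
$$1_p\mathrm{av}(C)=\Phi-\sum_{\sigma\preceq\sigma'}(-1)^{|\sigma|}t_{\sigma'}\Lambda_{\sigma\sigma'},\tag{12}$$
unless $p\in Z$ and $Z\cap(C+p)$ is not collinear.

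### B. The error terms

By Lemma 1(ii), in the exceptional case $Z\cap(C+p)$ contains a noncollinear set $B\ni p$ of three or four nodes. Such a set has $h_Q(B)=0$, and hence $h_P(B)\le\delta$. There are at most $\binom w3$ such sets. The two sides of (12) always differ by at most $1+w^2/2+w^4/4\le w^4$. Their means under $P$ therefore differ by at most $w^7\delta/6$.

We claim that
$$|\mathbf E_P\Lambda_{\sigma\sigma'}|\le10w^2\delta.\tag{13}$$
Put $D=\sigma+p$. We may assume that $h_P(D)>0$ and $\sigma'\ne\sigma$, since otherwise the mean is zero. Let $\theta=h_P(D\cup\sigma')/h_P(D)$. Because $h_Q(D\cup\sigma')=\theta_{\sigma\sigma'}h_Q(D)$, we have $h_P(D)|\theta-\theta_{\sigma\sigma'}|\le2\delta$. So we may replace $\theta_{\sigma\sigma'}$ by $\theta$ at a cost of $2\delta$.

If $\sigma'\setminus\sigma=\{q\}$, the remaining mean is the one in Lemma 2 for $(D,q,C_\sigma)$ in the model $P$. If $\sigma'\setminus\sigma=\{q,q'\}$, write
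$$1_q1_{q'}-\theta=1_{q'}(1_q-\theta_1)+\theta_1(1_{q'}-\theta_2),$$
where $\theta_1=P(q\in Z\mid D+q'\subseteq Z)$ and $\theta_2=P(q'\in Z\mid D\subseteq Z)$. (If $\theta_2=0$, the remaining mean is zero.) This gives two means of the kind in Lemma 2, for $(D+q',q,C_\sigma)$ and $(D,q',C_\sigma)$.

Consider any covariance in the hypotheses of these applications. Its node $c\in C_\sigma$ lies in $I(p,u)$ for some $u\in\sigma$. Its other node, $q$ or $q'$, does not, and its conditioning set contains $p$ and $u$. By Lemma 1(i), it vanishes under $Q$. The sets involved contain $p$ and have at most $|D|+4\le7$ nodes, so by (2) it has absolute value at most $4\delta$ under $P$. Lemma 2 bounds each mean by $4w^2\delta$, which proves (13).

There are at most $w^4/4$ pairs of spans. Hence
$$\big|\mathbf E_P[1_p\mathrm{av}(C)]-\mathbf E_P\Phi\big|\le(5w^6/2+w^7/6)\,\delta.$$
The same inequality with $P=Q$ and $\delta=0$ shows that $\mathbf E_Q[1_p\mathrm{av}(C)]=\mathbf E_Q\Phi$. Finally, $|\mathbf E_P\Phi-\mathbf E_Q\Phi|\le(1+w^2/2)\delta$. For $w\ge2$, the total error is at most $2w^7\delta$. ∎

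## Appendix III: Proof of Theorem 1

Let $P$ be the true model. We first show that, with probability at least $1-\rho$, Explore uses $O(N\log(n/\rho))$ epochs and returns an attack with $f_P(A)>f^*-\varepsilon$.

At most $n^7$ sets are measured, each using at most 127 averages of fresh observations. By the Azuma–Hoeffding inequality, each average errs by more than $\eta/256$ with conditional probability at most $2\exp(-M\eta^2/2^{17})$. So with probability at least $1-\rho$, every measurement is within $\eta/2$ of $h_P$. On this event:

- $P$ remains plausible, so $f_Q(A)\ge f^*$ in step 1.
- Each chosen $Q$ is within $\eta$ of $P$ on all previously measured sets.
- A restart at step 3 exhibits a set $B\in\mathcal B$ with $|h_Q(B)-h_P(B)|>241\eta$.
- If step 3 is passed, then $|h_Q-h_P|\le243\eta$ throughout $\mathcal B$.

Assign each restart at step 3 to one node $p\in B\cap L$ of an exhibited set $B$. All subsets of $B$ that contain $p$ have then been measured. Lemma 4 therefore applies to the restarts assigned to each $p$.

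### A. Version (a)

Every attack made is a subset of a feasible set, and so is feasible. The sets counted by $\nu$ in Lemma 4 are also feasible, and each is counted for at most three nodes $p$. Hence there are at most $12N_3$ restarts. Each pass measures at most $k^7$ sets, and $M=O(k^{16}\varepsilon^{-2}\log(n/\rho))$. The total is $O(k^{23}N_3\varepsilon^{-2}\log(n/\rho))$ epochs.

At termination, apply (4) with $X=L=A$ and $S=\emptyset$. It gives $|f_P(A)-f_Q(A)|\le486k^8\eta<\varepsilon$, as required.

### B. Version (b)

All measurements are feasible by assumption. Put $\xi=486\ell w^7\eta$, so that $\eta\le\xi\le\varepsilon/(24k)$.

Suppose that step 3 is passed while $|L|\le\ell$. By (4), the means of $\mathrm{hit}(L)\mathrm{av}(S)$ under $P$ and $Q$ agree within $\xi$ for every $S\subseteq A$. For $a\in A$,
$$1_a\mathrm{av}(L)=1_a-\mathrm{hit}(L)+\mathrm{hit}(L)\,\mathrm{av}(\{a\}).$$
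Single nodes have been measured, so the two means of this indicator agree within $\eta+2\xi\le\varepsilon/(8k)$. An addition at step 4 thus increases $f_P(L)$ by more than $\varepsilon/(8k)$. Since $f_P(L)\le1$, induction gives $|L|<8k/\varepsilon\le\ell$ throughout.

At termination, $\mathrm{hit}(L)\mathrm{hit}(A)=\mathrm{hit}(L)-\mathrm{hit}(L)\mathrm{av}(A)$ gives
$$\begin{aligned}f_P(A)&\ge\mathbf E_P[\mathrm{hit}(L)\mathrm{hit}(A)]\ge\mathbf E_Q[\mathrm{hit}(L)\mathrm{hit}(A)]-2\xi\\&\ge f_Q(A)-\sum_{a\in A}\mathbf E_Q[1_a\mathrm{av}(L)]-2\xi\ \ge\ f^*-\varepsilon/4-2\xi\ >\ f^*-\varepsilon.\end{aligned}$$

Landmarks are never removed, and $\nu\le n^2$ for each of them. So there are at most $4\ell n^2+\ell+1$ passes. Each measures at most $w^7$ sets. Since $\ell,w=O(k/\varepsilon)$ and $M=O((k/\varepsilon)^{18}\log(n/\rho))$, the total is $O(n^2(k/\varepsilon)^{26}\log(n/\rho))$ epochs. This includes the initial measurements.

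### C. Version (c)

Put $\delta=\varepsilon/(4k)$ and define
$$\mu(u,v)=P(1_u\ne1_v)=2f(\{u,v\})-f(\{u\})-f(\{v\}).$$
Start with $U=\emptyset$ and scan the nodes. For each node $v$, estimate $\mu(u,v)$ for all current $u\in U$. Add $v$ to $U$ if all these estimates exceed $3\delta/2$. With $O(\delta^{-2}\log(n/\rho))$ epochs per pair, all estimates are within $\delta/2$ with probability at least $1-\rho/2$.

On that event, distinct nodes of $U$ have $\mu>\delta$, and every node has $\mu\le2\delta$ to some node of $U$. Replacing the nodes of an optimal attack by their representatives loses at most $2k\delta=\varepsilon/2$. Now run version (a) on the feasible subsets of $U$, with parameters $\varepsilon/2$ and $\rho/2$. With total failure probability at most $\rho$, it returns an attack with reward greater than $f^*-\varepsilon$.

We bound $|U|$ by Dudley's packing argument [13], using the intersection property of unique shortest paths that underlies [14]. Suppose that $|U|\ge2$, and draw $m=\lceil2\delta^{-1}\ln|U|\rceil$ independent routes. A given pair of nodes of $U$ belongs to exactly the same routes with probability at most $e^{-\delta m}\le|U|^{-2}$. So for some choice of $m$ routes, all nodes of $U$ have different membership patterns.

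Two unique shortest paths intersect in a subpath or not at all. Along one route, membership in any other route thus changes at most twice. Counting also the empty pattern, we get $|U|\le m(2m-1)+1\le2m^2$. This implies $|U|=O(\delta^{-3})$.

The scan therefore takes $O(n(k/\varepsilon)^5\log(n/\rho))$ epochs. Version (a) takes $O(k^{23}|U|^3\varepsilon^{-2}\log(n/\rho))$ epochs, which is $O((k/\varepsilon)^{32}\log(n/\rho))$.

### D. Summing over slots

In slot $j$, failure contributes at most $\rho T_j\Delta_{\max}=\Delta_{\max}$ to the regret. Successful exploration contributes $O(\Delta_{\max}N\log(nT_j))$. The returned attack then loses less than $\varepsilon$ per epoch, and loses nothing if $\varepsilon\le\Delta_{\min}$.

If slot $j\ge1$ begins by epoch $T$, then $T_j=T_{j-1}^2<T^2$. The numbers $\log T_j$ double from slot to slot, and $T_j\ge n$. Hence the sum of $\log(nT_j)$ over the slots begun is $O(\log(nT))$. This proves (6). ∎
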